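# Worst-Case Behavior of Path-Following Algorithms on a Random Constraint Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Mizuno, Todd and Ye anticipated that two path-following algorithms reduce the duality gap by a factor $2^L$ in $O(n^{1/4}L)$ iterations, by treating the constraint matrix at each iteration as random. We determine, up to logarithmic factors, what a random matrix guarantees when the right-hand side and cost may depend on it. Let the matrix be $m\times n$ and Gaussian, with $m/n$ bounded away from 0 and 1. With high probability there are data for which both algorithms need $\Omega(\sqrt n\,L)$ iterations for every $1\le L\le n/\log^2 n$. Yet for all data admitting an interior starting point, all but $O(n^{3/2}\log n)$ iterations halve the gap. Thus the anticipated bound becomes valid for all data at $L=n^{5/4}$, up to logarithmic factors.

## 1. Introduction

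This paper asks how much of the anticipated behavior of path-following methods can be attributed to the constraint matrix. Mizuno, Todd and Ye [9, 10] studied a predictor-corrector algorithm and the perfectly-centered algorithm of Sonnevend, Stoer and Zhao [14]. Both need $O(\sqrt n\,L)$ iterations on a problem with $n$ variables. Throughout, $L$ is the number of bits by which the duality gap is to be reduced. The anticipated bound $O(n^{1/4}L)$ of [9] comes from supposing, at each iteration, that the scaled matrix is Gaussian while the vector projected onto its null space is fixed.

We let the $m\times n$ matrix $A$ be Gaussian, and allow the right-hand side $b$ and cost $c$ to be any real vectors, chosen after $A$ is known. This is the model of Todd, Tunçel and Ye [15]. It differs from models in which all the data are drawn together, as in [3, 18]. When $m/n$ is bounded away from 0 and 1, we show that with high probability the largest number of iterations lies between

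$$\Omega\big(\sqrt n\,\min\{L,\ n/\log^2 n\}\big)\qquad\text{and}\qquad O\big(\sqrt n\,\min\{L,\ n\log n\}+L\big).$$

So for $L\le n/\log^2n$ the classical bound cannot be improved, even if a constant fraction of all matrices may be discarded. The lower bound applies to every method that moves along line segments in a Euclidean neighborhood of the central path. It does not cover wide neighborhoods. The upper bound holds for every $m$.

Earlier lower bounds use specially built matrices. Todd and Ye [16] obtained $\Omega(n^{1/3})$ iterations for long-step methods. Mut and Terlaky [13], using redundant Klee-Minty cubes (see [7]), forced $n^{1/2-\epsilon}$ predictor-corrector iterations for a constant reduction of the gap. Allamigeon et al. [1] forced exponentially many iterations when $L$ is exponentially large.

The closest upper bounds come from the condition number $\bar\chi_A$ used by Vavasis and Ye [17], whose logarithm has expectation $O(n)$ for a Gaussian matrix [15]. With this estimate, the results of Monteiro and Tsuchiya give $O(n^{4.5}+L)$ predictor-corrector iterations [11], and $O(n^{4.5})$ for the curvature integral of the central path [12]. The layered algorithm of Dadush et al. [6] terminates in $O(n^{3.5}\log n)$ iterations. In the proportional case, we show that the largest curvature integral is $n^{3/2}$ up to logarithmic factors.

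Section 2 recalls the algorithms. Section 3 bounds their second-order term for all $b$ and $c$ at once. Section 4 constructs an oscillating central path and places it inside a Gaussian matrix. Section 5 deduces the bounds on iterations and curvature.

## 2. Two path-following algorithms

We work with the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $1\le m<n$ and $A$ has columns $a_1,\dots,a_n$. We call $(b,c)$ *admissible* if some feasible pair $(x,s)$ is positive. For each $\mu>0$ there is then a unique feasible pair $(x(\mu),s(\mu))$ with $Xs=\mu e$, called *centered*. Here $X=\mathrm{diag}(x)$, similarly for $S$ and $P$ below, and $e$ is the vector of ones. For $0<\alpha<1$, let $\mathcal N(\alpha)$ be the set of positive feasible pairs with $\|Xs-\mu e\|\le\alpha\mu$, where $\mu=x^Ts/n$. Unmarked norms are Euclidean or spectral.

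The predictor direction solves

$$Sd_x+Xd_s=-Xs,\qquad d_x\in\text{null space}(A),\quad d_s\in\text{row space}(A).$$

The vectors $p=(X^{-1}S)^{1/2}d_x$ and $q=(XS^{-1})^{1/2}d_s$ are orthogonal, with $\|p\|^2+\|q\|^2=n\mu$. We measure the second-order term by

$$\omega=\omega(x,s):=\|Pq\|/\mu\le n.$$

A step of length $\theta$ multiplies $\mu$ by $1-\theta$ and changes the residual $Xs-\mu e$ to $(1-\theta)(Xs-\mu e)+\theta^2Pq$.

Both algorithms follow this direction as long as they remain in $\mathcal N(\alpha)$, and then recenter without changing the gap. The predictor-corrector algorithm has $\alpha=1/2$ and starts each iteration in $\mathcal N(1/4)$. The perfectly-centered algorithm has any fixed $\alpha$ and starts each iteration at a centered pair. As in [9], the formula for the residual gives

$$\theta\ge\min\{1/2,\ (\omega_0/\omega)^{1/2}\}=\Omega(n^{-1/2}),\tag{1}$$

with $\omega_0=1/8$ and $\omega_0=\alpha/2$ respectively. We call an iteration *short* if $\theta<1/2$.

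We also need a standard proximity estimate.

**Proposition 1.** If a positive feasible pair satisfies $\|Xs-\mu e\|\le\alpha\mu$ for some $\mu>0$ and $\alpha<1$, then

$$(1-\alpha)s(\mu)\le s\le\frac{1+\alpha}{1-\alpha}\,s(\mu).$$

*Proof.* Put $z_i=1-s_i(\mu)/s_i$. The equation $(x-x(\mu))^T(s-s(\mu))=0$ reads $\mu\sum z_i^2/(1-z_i)=z^T(Xs-\mu e)$. Hence $\|z\|/(1+\|z\|)\le\alpha$, which gives the first inequality. Likewise $x\ge(1-\alpha)x(\mu)$, and $x_is_i\le(1+\alpha)\mu$ gives the second. □

A *Gaussian* matrix has independent standard normal entries. *With high probability* means with probability tending to 1 as $n\to\infty$, and we always assume $n$ sufficiently large. The null space of a Gaussian $A$ is distributed as the row space of a Gaussian $(n-m)\times n$ matrix. Exchanging the two subspaces exchanges $x$ and $s$, so each result below about $s$ has a counterpart about $x$.

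## 3. A uniform probabilistic bound on Pq

The term $Pq$ need not be small at a given iterate if $b$ and $c$ depend on $A$. However, it can be large on only a limited part of the path.

**Theorem 1.** Let $A$ be Gaussian and $1\le m<n$. With high probability, the following holds for all admissible $(b,c)$ and all $0<\epsilon\le1/n$. The set

$$Z=\{\ln x^Ts:\ (x,s)\in\mathcal N(1/2),\ \omega(x,s)>\epsilon\}$$

is covered by at most $n$ intervals of total length $O(n\ln(1/\epsilon))$. The implied constant is absolute.

The proof takes four lemmas. Fix a primal and dual feasible basis $B$, with complement $N$ and basic solutions $x^*,s^*$. Thus $x_N^*=0$ and $s_B^*=0$, and every feasible pair satisfies

$$x^Ts=(s^*)^Tx+(x^*)^Ts.\tag{2}$$

Let $D(t)$ be the compact set of feasible $s$ with $(x^*)^Ts\le e^t$, and put

$$\hat s_i(t)=\max_{s\in D(t)}s_i,\qquad v(t)=\max_{s\in D(t)}\|s-s^*\|.$$

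Define $\hat x_i(t)$ and $u(t)$ in the same way for (P). The curve $(\hat x,\hat s)$ is the max central path of Allamigeon et al. [2]. The logarithms of all these functions are nondecreasing. Shrinking a level set toward $s^*$ or $x^*$ shows that they are also 1-Lipschitz in $t$.

By (2), $\hat x_i(t)\hat s_i(t)\le2e^t$. A pair in $\mathcal N(1/2)$ with gap $e^t$ has $x_is_i\ge e^t/(2n)$, and so

$$s_i\le\hat s_i(t)\le4ns_i.\tag{3}$$

For such a pair we also have

$$\|z\|\le2v(t)\|S^{-1}z\|_\infty\quad\text{for all }z\in\text{row space}(A).\tag{4}$$

Indeed, if $\|S^{-1}z\|_\infty=1$, then $s$ and at least one of $s\pm z$ lie in $D(t)$.

Let $K=n^3/\epsilon\ge n^4$, and define

$$\mathcal D=\bigcup_{i\in N}\{t:\hat s_i(t)\le Ks_i^*\le K^2v(t)\},\qquad \mathcal P=\bigcup_{j\in B}\{t:\hat x_j(t)\le Kx_j^*\le K^2u(t)\}.$$

Each of the $n$ sets in these unions is an interval. Hence $\mathcal P\cap\mathcal D$ is a union of at most $n$ intervals.

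**Lemma 1.** (a) If $t\in Z$, then $t\in\mathcal P\cap\mathcal D$ and $u(t)v(t)\ge e^t/K$.

(b) If $t\notin\mathcal P\cup\mathcal D$, then no smaller number lies in $\mathcal P\cup\mathcal D$.

*Proof.* Take a pair in $\mathcal N(1/2)$ with gap $e^t$, and suppose $t\notin\mathcal D$. Let $J=\{i:s_i^*>Kv(t)\}$. From $|s_i-s_i^*|\le v(t)$ and (3),

$$|s_i^*/s_i-1|\le v(t)/s_i\le2/K\quad(i\in J),\qquad s_i^*/s_i\le4n/K\quad(i\notin J).\tag{5}$$

The vector $z=d_s+s-s^*$ lies in the row space, so it is orthogonal to $d_x=-XS^{-1}(z+s^*)$. That is,

$$\sum x_is_i(z_i/s_i)^2=-\sum x_is_i(s_i^*/s_i)(z_i/s_i).$$

Let $\kappa=\|S^{-1}z\|_\infty$. For $i\in J$, (4) and (5) give $|z_i|/s_i\le4\kappa/K$. The right side is therefore at most $n\mu\cdot4n\kappa/K$, while the left side is at least $\mu\kappa^2/2$. Thus $\kappa\le8n^2/K$.

By (5), each $(d_s)_i/s_i$ is now within $9n^2/K$ of $0$ or of $-1$. Since $(d_x)_i/x_i=-1-(d_s)_i/s_i$, we get $\omega=O(n^{5/2}/K)$, which is less than $\epsilon$. So $Z\subseteq\mathcal D$, and symmetrically $Z\subseteq\mathcal P$.

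For any pair in $\mathcal N(1/2)$, the bound $\|q\|^2\le n\mu$ gives $\|S^{-1}d_s\|_\infty\le\sqrt{2n}$. By (4) and its primal counterpart, $\|Pq\|\le\|d_x\|\|d_s\|\le8n\,u(t)v(t)$. If $\omega>\epsilon$, it follows that $u(t)v(t)\ge\epsilon e^t/(8n^2)\ge e^t/K$. This proves (a).

For (b), take the centered pair with gap $e^t$. By (2), $\sum_i(x_i^*/x_i+s_i^*/s_i)=n$. By (5) and its counterpart, the $i$th summand is at most $1+2/K$ if $s_i^*>Kv(t)$ or $x_i^*>Ku(t)$, and at most $4n/K$ otherwise. Since $(n-1)(1+2/K)+4n/K<n$, the second case never occurs. Hence $s_i^*>Kv(t)$ for all $i\in N$, and $x_j^*>Ku(t)$ for all $j\in B$. These inequalities persist as $t$ decreases. □

The next estimate is in the spirit of [15].

**Lemma 2.** With high probability, $\|A\|\le n$, every $m\times m$ submatrix of $A$ has least singular value at least $4^{-n}$, and for all admissible $(b,c)$ and all $t$,

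$$u(t)v(t)\le e^{4n+t}/n,\qquad v(t)\le e^{4n}\hat s_i(t)\quad(i\in N).\tag{6}$$

*Proof.* The bound on $\|A\|$ is standard. If an $m\times m$ submatrix has a singular value below $4^{-n}$, one of its columns is within $\sqrt m\,4^{-n}$ of the span of the others. This has probability at most $m^{3/2}4^{-n}$, and there are at most $2^n$ submatrices.

Consequently $\|z\|\le5^n\|z_I\|_\infty$ for every $z$ in the row space and every set $I$ of $m$ indices. So at least $n-m+1$ components of $z$ have magnitude at least $5^{-n}\|z\|$. With high probability the same holds in the null space, with $m+1$ components.

Apply this to vectors $s-s^*$ and $x-x^*$ attaining $v(t)$ and $u(t)$. Some index $i$ is large in both, whence $25^{-n}u(t)v(t)\le\hat x_i(t)\hat s_i(t)\le2e^t$. This gives the first inequality of (6). The second follows because, for $i\in N$, the centered pair with gap $e^t$ has $e^t/n=x_is_i\le u(t)\hat s_i(t)$. □

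We next use an anti-concentration argument of a kind familiar from smoothed analysis (cf. [4]).

**Lemma 3.** Let $Q\subset R^m$ be compact, let $a\in R^m$ be Gaussian, and let $\rho,\delta>0$. Consider the event that $a^Ty\le\delta$ for all $y\in Q$, while $a^Tz\ge0$ for some $z\in Q$ with $\|z\|\ge\rho$. Its probability is at most $m^{3/2}\delta/\rho$.

*Proof.* On this event, the maximum of $a^Ty$ over one of the $2m$ sets $\{y\in Q:\pm y_k\ge\rho/\sqrt m\}$ lies in $[0,\delta]$. As a function of the $k$th component of $a$, this maximum is monotone, with slope at least $\rho/\sqrt m$ in magnitude. Given the other components, the $k$th is thus confined to an interval of length $\sqrt m\,\delta/\rho$. Its density is less than $1/2$. □

The main step is to show that $v$ changes little on $\mathcal D$. We reduce the possible choices of $(b,c)$ to $n^{O(n)}$ patterns, and for each pattern expose the columns of $A$ one at a time.

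**Lemma 4.** With high probability, for all admissible $(b,c)$, all $K\ge n^4$ and all $t_+$, the set $\{\ln v(t):t\in\mathcal D,\ t\le t_+\}$ has measure $O(n\ln K)$.

*Proof.* Assume the conclusions of Lemma 2. For $i\in N$, let $t_i$ be the largest $t\le t_+$ with $\hat s_i(t)\le Ks_i^*$, or $-\infty$ if there is none. Order $N$ by nonincreasing $t_i$, and let $E_i\subset N$ be the set of indices preceding $i$.

The set to be measured is covered by the *windows* $[\ln(s_i^*/K),\ \ln v(t_i)]$ with $t_i$ finite. By (6), each window has length at most $4n+2\ln K$. Those with $t_i=t_+$ share their right endpoint, so their union obeys the same bound. For $-\infty<t_i<t_+$, put

$$r_i=\min\Big\{v(t_i),\ \min_{k\in E_i}s_k^*\Big\}>0,\qquad \ell_i=\Big\lfloor\ln\frac{r_i}{Ks_i^*}\Big\rfloor\le4n.$$

The part of window $i$ above $\ln r_i$ lies in an earlier window. Let $F$ be the set of these $i$ with $\ell_i>0$. The measure is then at most $\sum_{i\in F}\ell_i+O(n\ln K)$, and it suffices to prove

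$$\sum_{i\in F}\ell_i\le11n\ln n.\tag{7}$$

Let $B^+=\{j:x_j^*>0\}$. Put $\lambda_i=\lfloor\log_2(e^{t_i}/r_i)\rfloor$ for $i\in F$, and $\lambda_j=\lceil\log_2x_j^*\rceil$ for $j\in B^+$. Then

$$\frac{e^{t_i}}{4r_ix_j^*}\le2^{\lambda_i-\lambda_j}\le\frac{e^{t_i}}{r_ix_j^*}.\tag{8}$$

Set $\beta_{ij}=0$ if $\lambda_i-\lambda_j<-3n$, and $\beta_{ij}=2^{\min\{\lambda_i-\lambda_j,\,3n\}}$ otherwise. For $i\in F$, define

$$Q_i=\{y:\ \|y\|\le1,\quad a_k^Ty\ge0\ \ (k\notin E_i\cup\{i\}),\quad a_j^Ty\le\beta_{ij}\ \ (j\in B^+)\}.$$

We claim that

$$a_i^Ty\le ne^{-\ell_i}\ \text{ for all }y\in Q_i,\qquad a_i^Tz\ge0\ \text{ for some }z\in Q_i\text{ with }\|z\|=\frac1{12n^2}.\tag{9}$$

For the first assertion, take $y\in Q_i$ with $a_i^Ty\ge0$, and let $s=s^*+(r_i/n)A^Ty$. Since $r_i\le s_k^*$ for $k\in E_i$, we have $s\ge0$. By (8), $s\in D(t_i)$. Hence $(r_i/n)a_i^Ty\le\hat s_i(t_i)\le Ks_i^*\le r_ie^{-\ell_i}$.

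For the second, note that $\hat s_k(t_i)\ge Ks_k^*$ for every $k\notin E_i$. This is trivial for $k\in B$, and otherwise follows by continuity from $t_k\le t_i<t_+$. By (3), the centered pair with gap $e^{t_i}$ has $s_k\ge2s_k^*$ for these $k$. Let $s'\in D(t_i)$ attain $v(t_i)$. One of $s$ and $(s+s')/2$ is at distance at least $v(t_i)/3$ from $s^*$. Write that point as $s^*+r_iA^Ty$. Then

$$\|y\|\ge\frac1{3n},\qquad a_k^Ty\ge0\ \ (k\notin E_i),\qquad a_j^Ty\le\frac{e^{t_i}}{r_ix_j^*}\ \ (j\in B^+).$$

The middle inequalities include those indexed by $B$, so they define a pointed cone. Write $y$ as a sum of at most $m$ vectors on its extreme rays. One of them has norm at least $1/(3n^2)$; scale it down to a vector $z$ of norm $1/(12n^2)$. By (8), $a_j^Tz\le2^{\lambda_i-\lambda_j}$, and also $a_j^Tz\le1$. As $z$ is orthogonal to $m-1$ columns of $A$, Lemma 2 shows that $a_j^Tz$ is either zero or at least $4^{-n}\|z\|>2^{-3n}$. So $a_j^Tz\le\beta_{ij}$ in all cases, and (9) is proved.

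A *pattern* consists of the sets $B,B^+,F$, the order on $N$, the integers $\ell_i$ $(i\in F)$ and the array $(\beta_{ij})$. The array is determined by the order of the at most $n$ integers $\lambda$ and by their consecutive differences, truncated at $3n+1$. The number of patterns is thus at most

$$8^n\,(n!)^2\,(4n)^n\,(3n+2)^n\le n^{5n}.$$

Now fix a pattern, so that (9) is an event concerning the Gaussian matrix alone. Expose the columns in $B$, and then those in $N$ from last to first. The set $Q_i$ is known before $a_i$ is exposed, and (9) is decided once it is. By Lemma 3, its conditional probability is at most $n^5e^{-\ell_i}$. Hence the probability that some pattern violating (7) satisfies (9) for all $i\in F$ is at most $n^{5n}\,n^{5n}\,n^{-11n}=n^{-n}$. □

*Proof of Theorem 1.* Take $t_-<t_+$ in $Z$, and let $U=[t_-,t_+]$. Lemma 1 gives $U\subseteq\mathcal P\cup\mathcal D$. By Lemma 1(a) and (6), the function $\ln u+\ln v$ increases over $U$ by at least $|U|-\ln K-4n$. By Lemma 4, its primal counterpart and the Lipschitz property, it increases by at most

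$$|U\setminus\mathcal P|+|U\setminus\mathcal D|+O(n\ln K)=|U|-|U\cap\mathcal P\cap\mathcal D|+O(n\ln K).$$

So $|U\cap\mathcal P\cap\mathcal D|=O(n\ln K)$, whatever $t_-$ and $t_+$ are. Since $\ln K\le4\ln(1/\epsilon)$, the intersection of $\mathcal P\cap\mathcal D$ with the convex hull of $Z$ is the required cover. □

## 4. An oscillating path for a Gaussian matrix

We now choose $b$ and $c$ so that two dual slacks repeatedly overtake each other.

**Theorem 2.** Fix $0<\gamma<1/2$ and $R>1$, and let $A$ be Gaussian with $\gamma n\le m\le(1-\gamma)n$. With high probability there are admissible $(b,c)$, two components $s_+$ and $s_-$ of $s$, and numbers $\mu_1>\dots>\mu_M>0$, where $M=\Theta(n^{3/2}/\log^2n)$ is divisible by 4, such that:

(a) $\ln(\mu_1/\mu_r)=O((r+\log n)/\sqrt n)$ for all $r$;

(b) $s_+(\mu_r)/s_-(\mu_r)$ exceeds $R$ if $r\equiv0,1\pmod4$, and is less than $1/R$ if $r\equiv2,3\pmod4$.

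The implied constants depend only on $\gamma$ and $R$.

We begin with a problem having only $O(\log n)$ distinct columns. It adapts the polyhedral approximation of Ben-Tal and Nemirovski [5], with hyperbolic rotations in place of circular ones. As in [7, 13], a repeated constraint pushes the path toward the boundary.

Put $\nu=\lfloor\gamma n/20\rfloor$ and $h=4\sqrt{R/\nu}$. Let $k$ be the largest integer with

$$T:=2^kh\le10^{-5}\gamma n/\ln^2n.$$

Set $M=2^k$, $d=k+1\le3\ln n$ and $\phi_j=2^{j-1}h$. The variables are $w=(\xi_0,\zeta_0,\dots,\zeta_{k-1})\in R^d$. For $1\le j\le k$, define

$$\xi_j=\xi_{j-1}\cosh\phi_j+\zeta_{j-1}\sinh\phi_j,\qquad \eta_j=\xi_{j-1}\sinh\phi_j+\zeta_{j-1}\cosh\phi_j.\tag{10}$$

Let $\zeta_k=1-\xi_k$ and $\sigma_j^\pm=\eta_j\pm\zeta_j$. All of these are affine functions of $w$. Consider

$$\min\ f=\xi_k-\zeta_k\quad\text{subject to}\quad\sigma_j^\pm\ge0\ \ (1\le j\le k),\qquad\xi_0\ge0\ \ (\nu\text{ times}).\tag{11}$$

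This has the form (D), with $y=-w$. Its matrix $G$ has the gradients of the constraints as columns, and the primal equations are $Gx=\nabla f$.

**Lemma 5.** Problem (11) has centered pairs with parameters $\mu_1>\dots>\mu_M$ such that $\ln(\mu_1/\mu_r)\le4(r+k)h$. At these pairs, $\sigma_1^+/\sigma_1^-$ is at least $8R$ for $r\equiv0,1\pmod4$, and at most $1/(8R)$ otherwise.

Moreover, let $G$ be replaced by any $\tilde G$ with $\|\tilde G-G\|\le e^{-10T}$. Then each pair can be made feasible again by a relative change of at most $n^{-2}$ in each component.

*Proof.* By (10), $\xi_j^2-\zeta_j^2=\xi_{j-1}^2-\zeta_{j-1}^2+\sigma_j^+\sigma_j^-$. Since $\xi_k+\zeta_k=1$, we have, identically in $w$,

$$f=\xi_0^2-\zeta_0^2+\sum_j\sigma_j^+\sigma_j^-.$$

Differentiate this at a point with $\zeta_0=0$. We find that $Gx=\nabla f$ holds if the constraint $\sigma_j^\pm\ge0$ has multiplier $\sigma_j^\mp$ and each copy of $\xi_0\ge0$ has multiplier $2\xi_0/\nu$. So a point with positive slacks is centered if

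$$\zeta_0=0,\qquad\sigma_j^+\sigma_j^-=2\xi_0^2/\nu=\mu\quad(1\le j\le k).\tag{12}$$

We exhibit $2^k$ such points. For $\psi\ge h$, define $g_j(\psi)>0$ by

$$\cosh g_j(\psi)=\Big(\frac{\nu+2j-2}{\nu+2j}\Big)^{1/2}\cosh\psi.$$

The factor on the right lies between $e^{-1/\nu}$ and 1, whereas

$$\ln\cosh\psi-\ln\cosh(\psi-h)\ge\ln\cosh h\ge h^2/4>1/\nu.$$

Thus $g_j$ is well defined and increasing, with $\psi-h<g_j(\psi)<\psi$. For any choice of $k$ signs, let

$$\psi_0=0,\qquad\psi_j=\pm g_j(\psi_{j-1}+\phi_j).$$

By induction $|\psi_j|\le(2^j-1)h$, so every argument of $g_j$ is indeed at least $h$. Put

$$\mu=\frac{e^{-2\psi_k}}{\nu/2+k},\qquad\rho_j=\sqrt{\mu(\nu/2+j)},\qquad(\xi_j,\zeta_j)=\rho_j(\cosh\psi_j,\sinh\psi_j).$$

These values satisfy $\xi_k+\zeta_k=1$ and (10), with $\eta_j=\rho_{j-1}\sinh(\psi_{j-1}+\phi_j)>0$. Also $\sigma_j^+\sigma_j^-=\rho_j^2-\rho_{j-1}^2=\mu$. Hence the slacks are positive and (12) holds.

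List the $2^j$ possible values of $\psi_j$ in increasing order. The upper half of this list is the image of the previous list under an increasing map, and the lower half is the reflection of the upper half. By induction, the $r$th value is within $jh$ of $(2r-1-2^j)h$. For $j=k$ this gives the bound on $\ln(\mu_1/\mu_r)$.

The same description shows that, along the list for any $j\ge2$, the sign of $\psi_1$ repeats the pattern $+,-,-,+$. This sign determines which of $\sigma_1^\pm$ is larger. The ratio of the larger to the smaller is at least $\eta_1^2/\mu\ge\nu h^2/2=8R$.

For the last assertion, the formulas show that $\|w\|$, $\|x\|$, $\|s\|$ and $1/\mu$ are at most $e^{3T}$. So all components of $x$ and $s$ are at least $e^{-6T}$. The identities

$$\zeta_j=\tfrac12(\sigma_j^+-\sigma_j^-)\ \ (j\ge1),\qquad\zeta_0\cosh h=\tfrac12(\sigma_1^++\sigma_1^-)-\xi_0\sinh h$$

give $G$ a right inverse with entries at most 1 in magnitude. The least singular value of $\tilde G$ is therefore at least $1/(2n)$. Keeping $w$ fixed changes $s$ by at most $e^{-7T}$, and the least-norm correction of $x$ is at most $2ne^{-7T}$. The relative changes are at most $2ne^{-T}\le n^{-2}$. □

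Forcing $m-d$ dual constraints to be tight leaves a problem in $d$ variables. There are exponentially many ways to do so, and one of them produces a prescribed small matrix very accurately. The appendix proves this in the following form.

**Lemma 6.** Let $A'$ and $A''$ be independent Gaussian matrices with $m$ rows, and with $m+\lfloor\gamma n/3\rfloor$ and $2k$ columns respectively. Let $H$ be a fixed $d\times2k$ matrix with entries at most $1/n$ in magnitude, and let $e^{-\gamma n/(100d^2)}\le\delta\le1/n$. With high probability there are a set $C$ of $m-d$ columns of $A'$ and an $m\times d$ matrix $V$ such that $V^TV=I$, $V^TA'_C=0$, and every entry of $V^TA''-H$ is at most $\delta$ in magnitude.

*Proof of Theorem 2.* Let $G_0$ consist of the $2k$ columns $\nabla\sigma_j^\pm$. By (10), its entries are at most $2e^T$ in magnitude. Put

$$W=\mathrm{diag}(1,e^{-11T},\dots,e^{-11T}),\qquad H=e^{-14T}W^{-1}G_0,\qquad\delta=e^{-25T}.$$

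These satisfy the hypotheses of Lemma 6, which we apply to two disjoint groups of columns of $A$. The entries of $e^{14T}WV^TA''$ are then within $e^{-11T}$ of those of $G_0$.

At least $\gamma n/2$ columns $a_i$ belong to neither group. Given $A'$ and $A''$, their images $V^Ta_i$ are independent Gaussian vectors. A standard normal variable exceeds 1 with probability greater than $0.15$. So, with high probability, we can select $\nu$ of these images with first component at least 1 and norm at most $n$. For each of them, $WV^Ta_i$ divided by its first component is within $ne^{-11T}$ of $\nabla\xi_0$.

Let $J$ index these $\nu$ columns and those of $A''$. We have found a positive diagonal matrix $\Delta$, constant on the columns of $A''$, such that

$$\tilde G=WV^TA_J\Delta\quad\text{satisfies}\quad\|\tilde G-G\|\le e^{-10T}.$$

Take the perturbed pairs $(\tilde x^r,\tilde s^r)$ of Lemma 5, and put $\bar x^r=\Delta\tilde x^r$ and $\bar s^r=\Delta^{-1}\tilde s^r$. This preserves the componentwise products and the ratio of the two distinguished slacks. Furthermore,

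$$V^TA_J(\bar x^r-\bar x^1)=0,\qquad\bar s^r-\bar s^1=A_J^TVy^r\ \text{ for some }y^r.\tag{13}$$

It remains to restore the other columns. Let $Y$ be the complement of $C\cup J$. For a large number $\Lambda$, set

$$b=A_J\bar x^1+\Lambda A_Ce,\qquad c_J=\bar s^1,\quad c_C=0,\quad c_Y=\Lambda e.$$

In the next two displays, $A$ is fixed and $\Lambda\to\infty$. By (13), $A_J(\bar x^r-\bar x^1)$ lies in the range of $A_C$. Since $[A_C,A_J]$ has rank $m$, the system $Ax=b$ has a solution with

$$x_J=\bar x^r+O(1/\Lambda),\qquad x_C=\Lambda e+O(1),\qquad x_Y=\mu_re/\Lambda.$$

Choose $y^0$ with $A_C^Ty^0=e$. Then $s=c+A^T(Vy^r+\mu_ry^0/\Lambda)$ has

$$s_J=\bar s^r+O(1/\Lambda),\qquad s_C=\mu_re/\Lambda,\qquad s_Y=\Lambda e+O(1).$$

For sufficiently large $\Lambda$, all $M$ of these pairs are positive and satisfy $\|Xs-\mu_re\|\le\mu_r/n$. Let $s_\pm$ be the components corresponding to $\sigma_1^\pm$. By Proposition 1, $s_+(\mu_r)/s_-(\mu_r)$ is within a factor $1+O(1/n)$ of the ratio in Lemma 5. Both (a) and (b) follow. □

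## 5. Iteration counts and curvature

We first apply Theorem 1 with $\epsilon=1/n$. By (1), a short iteration starts at a pair with $\omega>\omega_0>\epsilon$. The logarithm of its gap thus lies in one of at most $n$ intervals of total length $O(n\log n)$. Every iteration decreases this logarithm by $\Omega(n^{-1/2})$, so there are $O(n^{3/2}\log n)$ short iterations. Each of the others halves the gap.

For the lower bound, define a *run* in $\mathcal N(\alpha)$ to be a sequence of line segments in $\mathcal N(\alpha)$, each starting at the gap where its predecessor ended. The last may end at an optimal pair. Thus recentering is free, and the predictor steps of either algorithm form a run.

Apply Theorem 2 with $R=(1+\alpha)/(1-\alpha)^2$. By Proposition 1, a pair in $\mathcal N(\alpha)$ with parameter $\mu_r$ has $s_+>s_-$ if $r\equiv0,1\pmod4$, and $s_+<s_-$ otherwise. Both $\mu$ and $s_+-s_-$ are affine along a segment, so no segment covers a whole interval $[\mu_{4i},\mu_{4i-3}]$. A run from $\mu_1$ down to $2^{-L}\mu_1$ therefore ends a segment inside each such interval that it crosses. These intervals are disjoint, and by Theorem 2(a) the run crosses at least

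$$\min\{M/4,\ \Omega(\sqrt n\,L)-O(\log n)\}$$

of them. Together with (1), this proves

**Theorem 3.** Let $A$ be a Gaussian $m\times n$ matrix. Each of the following holds with high probability.

(a) Let $1\le m<n$. For all admissible $(b,c)$ and every permitted starting pair, either algorithm of Section 2 makes $O(n^{3/2}\log n)$ short iterations. For every $L\ge1$, it reduces the gap by a factor $2^L$ within $O(\sqrt n\min\{L,n\log n\}+L)$ iterations.

(b) Fix $0<\gamma<1/2$ and $0<\alpha<1$, and let $\gamma n\le m\le(1-\gamma)n$. There are admissible $(b,c)$ and a centered starting pair such that, for every $L\ge1$, every run in $\mathcal N(\alpha)$ that reduces the gap by a factor $2^L$ has $\Omega(\sqrt n\min\{L,n/\log^2n\})$ segments.

The implied constants depend only on $\alpha$ and, in (b), on $\gamma$. □

In the proportional case, then, the bound $O(n^{1/4}L)$ holds for all data when $L\ge n^{5/4}\log n$, and fails for some data when $L=o(n^{5/4}/\log^2n)$. The anticipated analysis needs a step of order $n^{-1/4}$ only once in every few iterations. On the problem in (b), with $L\le n/\log^2n$, such steps make up only an $O(n^{-1/4})$ fraction of the iterations. This is consistent with the one-step theorem of [9], since here the scaling depends on $A$.

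Finally, consider the curvature integral of Sonnevend, Stoer and Zhao [14],

$$I(A,b,c)=\int_0^\infty\omega(x(\mu),s(\mu))^{1/2}\,\frac{d\mu}{\mu}.$$

By Theorem 1, the part where $\omega>1/n$ contributes $O(n^{3/2}\log n)$. For $j\ge1$, the part where $n^{-j-1}<\omega\le n^{-j}$ contributes $O(j\,n^{1-j/2}\log n)$, and these terms have a smaller sum.

In the other direction, on the central path $z_i=d\ln s_i/d\ln\mu$ equals $-(d_s)_i/s_i$. Hence $|z_i(1-z_i)|\le\omega$, and so $|z_i|\le1+\omega^{1/2}$. In Theorem 2 with $R=2$, the total variation of $\ln(s_+/s_-)$ over $[\mu_M,\mu_1]$ is at least $M\ln2$. Therefore $I\ge\frac12M\ln2-\ln(\mu_1/\mu_M)=\Omega(M)$, and we obtain

**Theorem 4.** Fix $0<\gamma<1/2$, and let $A$ be Gaussian with $\gamma n\le m\le(1-\gamma)n$. With high probability, the supremum of $I(A,b,c)$ over admissible $(b,c)$ is $\Omega(n^{3/2}/\log^2n)$ and $O(n^{3/2}\log n)$. □

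The factor $\log^3n$ between these bounds remains open.

## Appendix

*Proof of Lemma 6.* We use the second moment method, as in the analysis of random number partitioning [8].

Let $\ell=\lfloor\gamma n/3\rfloor$. Among the columns of $A'$, fix $m-d-\ell$ columns and $\ell$ further disjoint pairs. Adding one column from each pair to the fixed columns gives $2^\ell$ sets of size $m-d$. By Hoeffding's inequality, at most $2^\ell e^{-\ell/8}$ of them differ from a given one in fewer than $\ell/4$ pairs. A greedy choice therefore gives a family $\mathcal C$ of at least $e^{\ell/8}$ sets, with $|C\setminus C'|\ge\ell/4$ for distinct members.

For each $C\in\mathcal C$, choose an orthonormal basis $V_C$ of the orthogonal complement of its columns, as a measurable function of $A'$. Let $\mathcal E_C$ be the event that every entry of $V_C^TA''-H$ is at most $\delta$ in magnitude. The matrix $V_C^TA''$ is Gaussian, and on this event its entries are at most $2/n$ in magnitude. Hence

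$$\Pr(\mathcal E_C)=(1-o(1))p_0,\qquad p_0=(2\delta/\sqrt{2\pi})^{2kd}.$$

The lower bound on $\delta$ gives $\ln(|\mathcal C|p_0)\ge\gamma n/24-\gamma n/50-O(d^2)\to\infty$.

Now let $C\ne C'$, and put $\Sigma=V_C^TV_{C'}$. Given $A'$, each of the $2k$ columns $a$ of $A''$ yields an independent normal vector $(V_C^Ta,V_{C'}^Ta)$. Its covariance matrix has determinant $\Gamma=\det(I-\Sigma^T\Sigma)$. Bounding the joint density by its value at zero gives

$$\Pr(\mathcal E_C\cap\mathcal E_{C'})\le p_0^2\,\mathrm E(\Gamma^{-k}).$$

Let $j=|C\setminus C'|\ge\ell/4$. Given the columns in $C\cap C'$, the ranges of $V_C$ and $V_{C'}$ are independent, uniformly distributed $d$-subspaces of a space of dimension $d+j$. We may rotate the first onto the first $d$ coordinates, and generate the second as the range of a Gaussian $(d+j)\times d$ matrix $F$. If $F_2$ denotes the last $j$ rows of $F$, then

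$$\det(F_2^TF_2)=\Gamma\det(F^TF).$$

The factors on the right are independent, because the range of $F$ is independent of $F^TF$. By Gram-Schmidt, each determinant is a product of $d$ independent chi-square variables. Their degrees of freedom are $j-i+1$ on the left and $d+j-i+1$ on the right, for $1\le i\le d$. Since $\mathrm E[(\chi^2_f)^{-k}]=\prod_{l=1}^k(f-2l)^{-1}$ for $f>2k$, we obtain

$$\mathrm E(\Gamma^{-k})=\prod_{i=1}^d\prod_{l=1}^k\Big(1+\frac d{j-i+1-2l}\Big)=1+O(d^3/n).$$

The number $\Xi$ of events $\mathcal E_C$ that occur thus satisfies $\mathrm E\,\Xi\to\infty$ and $\mathrm E(\Xi^2)\le\mathrm E\,\Xi+(1+o(1))(\mathrm E\,\Xi)^2$. By Chebyshev's inequality, $\Xi>0$ with high probability. □
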